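\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\tC}{\tilde{C}}

\title{\LARGE \bf A Complete Characterization of When Positive Multipliers\\ Close the Gap between Convexity and SOS-Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadi and Parrilo proved that all convex polynomials in $n$ variables of even degree $d$ are sos-convex exactly when $n=1$, $d=2$, or $(n,d)=(2,4)$. We determine where the remaining gap can be closed by a positive multiplier. Our main result is that the Hessian form $y^TH(x)y$ of every convex polynomial becomes a sum of squares after multiplication by a positive polynomial if and only if $n\le2$, $d=2$, or $(n,d)=(3,4)$. In these cases one explicit hierarchy of semidefinite programs captures each convex polynomial at a finite level. In all other cases no hierarchy does: the cone of convex polynomials is not a countable union of spectrahedral shadows.

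For forms, we prove that a positive multiplier always exists if and only if $n\le3$, $d=2$, or $(n,d)=(4,4)$. Outside this list no semidefinite hierarchy captures even the strictly convex forms, which answers a question of Ahmadi, de Klerk, and Hall in the negative. The proofs rest on a structure theorem for convex quaternary quartics, and on convex quartics and sextics, in the fewest possible variables, whose Hessian forms are not sums of squares of power series.
\end{abstract}

\section{Introduction}

\subsection{Nonnegativity, sums of squares, and multipliers}

Hilbert~\cite{Hil} showed that every nonnegative polynomial in $n$ variables of even degree $d$ is a sum of squares (sos) precisely when $n=1$, $d=2$, or $(n,d)=(2,4)$. In the other cases one can certify nonnegativity of $p$ by a multiplier $\mu$ for which $\mu p$ is sos. Multipliers without zeros are the most useful, since one may hope to choose them before knowing $p$. For example, a power of $|x|^2$ works for each positive definite form~\cite{Rez} and for each nonnegative ternary form~\cite{Sch06}.

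Some nonnegative polynomials, however, have \emph{bad points}, at which every multiplier vanishes. Work of Straus, Choi and Lam, Delzell, and Scheiderer, completed by Benoist~\cite{Ben}, shows that bad points are absent exactly when $n\le2$, $d=2$, or $(n,d)=(3,4)$. The introduction of~\cite{Ben} gives the history. Thus Hilbert's gap consists of a part that multipliers remove and a part that they do not.

\subsection{Convexity and sos-convexity}

A polynomial $p$ with Hessian $H_p$ is convex when its \emph{Hessian form}
\[
h_p(x,y):=y^TH_p(x)y
\]
is nonnegative, and \emph{sos-convex} when $h_p$ is sos. Ahmadi and Parrilo~\cite{AP} proved that the two notions agree exactly in Hilbert's cases. The case of ternary quartic forms is due to Ahmadi, Blekherman, and Parrilo~\cite{ABP}.

Multipliers already play a role in~\cite{AP}, where they certify convexity of the minimal examples. Ahmadi, de Klerk, and Hall~\cite{AdKH} call a form $f$ \emph{$r$-sos-convex} if $|x|^{2r}h_f$ is sos. For each $r$ one can optimize over such forms by semidefinite programming. They prove that a form with a positive definite Hessian is $r$-sos-convex for some $r$, and that $r$ cannot be bounded in terms of $n$ and $d$. They also ask whether some sequence of semidefinite representable cones captures every strictly convex form, that is, every form whose $d$-th root is a norm. The difficulty lies at the points where the Hessian is singular.

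\subsection{Contributions and organization of the paper}

We refine the theorem of Ahmadi and Parrilo by deciding, for every $n$ and $d$, whether positive multipliers close the gap between convexity and sos-convexity. Where they do not, we prove that no hierarchy of semidefinite programs does.

Section~\ref{sec:prelim} collects the results that we use. Section~\ref{sec:local} gives a local obstruction to multipliers and a local criterion for their existence. Section~\ref{sec:main} contains the characterizations for polynomials (Theorem~\ref{thm:polys}) and for forms (Theorem~\ref{thm:forms}).

The cases where multipliers exist are treated in Subsection~\ref{sub:yes}. Apart from quaternary quartic forms, they follow quickly from a recent theorem of Dritschel, Klep, McCullough, and Vol\v{c}i\v{c}~\cite{DKMV}. Quaternary quartics need a new argument (Theorem~\ref{thm:44}). The other cases are treated in Subsection~\ref{sub:no}, where the main work is the construction of the minimal examples (Theorems~\ref{thm:sextic} and~\ref{thm:quartic}). No proof uses a computer calculation. Section~\ref{sec:end} states the one question that we leave open.

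\section{Preliminaries}\label{sec:prelim}

\subsection{Background on sums of squares}

We write $|\cdot|$ for the Euclidean norm and psd for nonnegative or positive semidefinite. A polynomial matrix is an \emph{sos-matrix} if it equals $V^TV$ for a polynomial matrix $V$. The cone of sos forms of a given degree is closed, so a small perturbation of a non-sos form is not sos.

We use two theorems on sums of squares in dimension two. In the first, an element of a ring is called psd if it is nonnegative in every ordering of every residue field. The image of a nonnegative real polynomial under a ring homomorphism is psd in this sense~\cite[Sec.~7.2]{BCR}.

\begin{theorem}[{Scheiderer~\cite[Thm.~4.8]{Sch01}}]\label{thm:sch}
In a two-dimensional regular local ring containing $\frac12$, every psd element is a sum of squares.
\end{theorem}

\begin{theorem}[{Dritschel, Klep, McCullough, Vol\v{c}i\v{c}~\cite[Thm.~3.1]{DKMV}}]\label{thm:dkmv}
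A real symmetric polynomial matrix that is psd on the unit sphere of $\R^3$ agrees on that sphere with an sos-matrix.
\end{theorem}

The result in~\cite{DKMV} covers nonsingular irreducible affine surfaces with compact real locus. We only need the sphere, in the following homogeneous version.

\begin{corollary}\label{cor:matrix}
Let $M$ be a psd matrix of ternary forms of a common even degree. Then $|x|^{2r}M(x)$ is an sos-matrix for some $r$.
\end{corollary}

\begin{proof}
Write $M=V^TV$ on the sphere and split $V=V_e+V_o$ into its even and odd parts. Averaging over $\pm x$ gives $M=V_e^TV_e+\sum_i(x_iV_o)^T(x_iV_o)$ on the sphere. All monomials in these factors have even degree, so multiplying them by powers of $|x|^2$ brings them to one large degree. The claim follows by homogeneity.
\end{proof}

\subsection{Background on convexity and sos-convexity}

Throughout, $d\ge2$ is even. We denote by $\tC_{n,d}$ the cone of convex polynomials in $n$ variables of degree at most $d$, and by $C_{n,d}$ the cone of convex forms in $n$ variables of degree $d$.

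\begin{theorem}[\cite{AP,ABP}]\label{thm:AP}
All members of $\tC_{n,d}$ are sos-convex if and only if $n=1$, $d=2$, or $(n,d)=(2,4)$. All members of $C_{n,d}$ are sos-convex if and only if $n\le2$, $d=2$, or $(n,d)=(3,4)$.
\end{theorem}

A convex polynomial whose top-degree form is positive definite is strictly convex, since otherwise it would be affine on a segment and hence on a line.

For a quartic form $f$, let $T_f$ be the symmetric $4$-linear form with $T_f(x,x,x,x)=f(x)$, and put
\[
k_f(x,y):=T_f(x,x,y,y)=\tfrac1{12}h_f(x,y).
\]
We use the same letter for a quadratic form and its symmetric bilinear form. For quadratic forms $\alpha$ and $\beta$,
\begin{equation}\label{eq:product}
k_{6\alpha\beta}(x,y)=\alpha(x)\beta(y)+\alpha(y)\beta(x)+4\alpha(x,y)\beta(x,y).
\end{equation}

\subsection{Multipliers and semidefinite programming}

\begin{definition}
A \emph{positive multiplier} for $p\in\tC_{n,d}$ is a polynomial $\mu(x,y)$, positive whenever $y\ne0$, such that $\mu h_p$ is sos. For $p\in C_{n,d}$ we require positivity whenever $x\ne0$ and $y\ne0$.
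\end{definition}

A \emph{spectrahedral shadow} is a set $\{p:\ A(p,z)\succeq0\text{ for some }z\}$, where $A$ is an affine map into the real symmetric matrices of some size. These are the sets that a semidefinite program can describe. For a fixed positive $\mu$, the polynomials $p$ of degree at most $d$ with $\mu h_p$ sos form a spectrahedral shadow inside $\tC_{n,d}$. More generally, a hierarchy of semidefinite conditions for optimizing over convex polynomials is a countable family of spectrahedral shadows contained in $\tC_{n,d}$.

\section{Local criteria for the existence of multipliers}\label{sec:local}

\begin{definition}
A point $(x^*,y^*)$ is \emph{formally bad} for $p$ if $h_p$ is not a sum of squares in the power series ring $\R[[x-x^*,y-y^*]]$.
\end{definition}

\begin{lemma}\label{lem:test}
Let $\xi\mapsto(x(\xi),y(\xi))$ be a polynomial map sending $0$ to $(x^*,y^*)$. If the lowest-degree form of $h_p(x(\xi),y(\xi))$ is not sos, then $(x^*,y^*)$ is formally bad for $p$.
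\end{lemma}

\begin{proof}
The substitution takes sums of squares of power series to sums of squares of power series. The lowest-degree form of such a sum is sos, since real squares cannot cancel.
\end{proof}

The next theorem shows that one formally bad point defeats every hierarchy. The idea of obstructing a semidefinite representation by a local failure of sums of squares is Scheiderer's~\cite{Sch18}. We use it in the form given by Fawzi~\cite{Faw}, which rests on the factorization theorem of~\cite{GPT}, and add a Baire category argument.

\begin{theorem}\label{thm:obstruction}
Let $p\in\tC_{n,d}$ have a formally bad point $(x^*,y^*)$ with $y^*\neq0$. Then $p$ has no positive multiplier. Moreover, for any spectrahedral shadows $S_1,S_2,\ldots\subseteq\tC_{n,d}$ there is an invertible affine map $\Phi$ with $p\circ\Phi\notin\bigcup_iS_i$.

The same holds in $C_{n,d}$, with $\Phi$ linear, if $x^*$ and $y^*$ are linearly independent.
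\end{theorem}

\begin{proof}
A polynomial that is positive at $(x^*,y^*)$ is the square of an invertible power series there. This proves the first claim.

Let $S=\{g:\ A(g,z)\succeq0\text{ for some }z\}$ be a nonempty spectrahedral shadow consisting of convex polynomials. Let $\mathcal L$ be the affine hull of $\{(g,z):A(g,z)\succeq0\}$. The kernel of $A$ at a relative interior point of this set lies in the kernel of $A$ at every point of $\mathcal L$. After deleting that kernel, we may assume that $A$ is positive definite somewhere on $\mathcal L$. We also append a constant diagonal entry $1$ to $A$.

For fixed $(x,y)$, the linear function $(g,z)\mapsto h_g(x,y)$ is nonnegative on $\{A\succeq0\}\cap\mathcal L$. By semidefinite duality under strict feasibility, there is a square matrix $W$ with
\[
h_g(x,y)=\operatorname{Tr}\big(W^TA(g,z)W\big)\qquad\text{for all }(g,z)\in\mathcal L.
\]
This is a semialgebraic condition on $(x,y,W)$. We can therefore choose $W=W(x,y)$ to be a semialgebraic map, and such a map is real analytic on a dense open set $\Omega_S\subseteq\R^{2n}$; see~\cite{BCR}. For $g\in S$ and a feasible $z$, the polynomial $h_g$ is the sum of the squares of the entries of $A(g,z)^{1/2}W(x,y)$. Hence no member of $S$ has a formally bad point in $\Omega_S$.

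By Baire's theorem $\bigcap_i\Omega_{S_i}$ is dense, so it contains a point $(\bar x,\bar y)$ with $\bar y\neq0$. Choose an invertible map $\Phi(x)=Lx+c$ with $\Phi(\bar x)=x^*$ and $L\bar y=y^*$. Since $h_{p\circ\Phi}(x,y)=h_p(\Phi(x),Ly)$, the point $(\bar x,\bar y)$ is formally bad for $p\circ\Phi$. Thus $p\circ\Phi$ lies in no $S_i$. For forms, take $\bar x,\bar y$ linearly independent and $c=0$.
\end{proof}

In the other direction, a zero that is not too degenerate is harmless. Benoist proves the power series version of the next statement in~\cite[Lemma~2.2]{Ben}. He also shows that a sum of squares of power series can still have a bad point~\cite[Thm.~0.3]{Ben}, so a separate proof is needed to obtain a multiplier.

\begin{theorem}\label{thm:corank}
Let $\varphi\neq0$ be a psd polynomial on $\R^N$, $N\ge3$. Suppose that $\varphi(0)=0$ and that the Hessian of $\varphi$ at $0$ has rank at least $N-2$. Then there is a psd polynomial $\mu$ with $\mu(0)>0$ such that $\mu\varphi$ is sos.
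\end{theorem}

\begin{proof}
Let $\mathcal O$ be the local ring of rational functions defined at $0$. Choose $N-2$ of the coordinates, called $z$, such that the block $\varphi_{zz}(0)$ of the Hessian is positive definite. Put $s_i=\partial\varphi/\partial z_i$ and $I=(s_1,\ldots,s_{N-2})\subset\mathcal O$. The $s_i$ vanish at $0$ and have independent differentials there, so $\mathcal O/I$ is a regular local ring of dimension two. By Theorem~\ref{thm:sch}, there are $g_j\in\mathcal O$ with $\psi:=\varphi-\sum_jg_j^2\in I$.

The derivations $D_i=\sum_l(\varphi_{zz}^{-1})_{il}\,\partial/\partial z_l$ of $\mathcal O$ satisfy $D_is_l=\delta_{il}$ and $D_i\varphi\in I$. Replace $g_j$ by $g_j-\sum_ls_lD_lg_j$. This keeps $\psi$ in $I$ and achieves $D_ig_j\in I$, so $D_i\psi\in I$. If $\psi=\sum_la_ls_l$, then $a_i\equiv D_i\psi\equiv0$ modulo $I$. Therefore
\begin{equation}\label{eq:lift}
\varphi=\sum_jg_j^2+s^TBs
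\end{equation}
for a symmetric matrix $B$ over $\mathcal O$.

Choose a polynomial $\omega$ with $\omega(0)\ne0$ such that $\varphi_{zz}^{-1}$ and all the elements and relations above are defined over the ring $\mathcal O_\omega$ of fractions whose denominator is a power of $\omega$. Let $\xi$ be any real zero of $\varphi$ with $\omega(\xi)\neq0$. As $\xi$ minimizes $\varphi$, we have $s(\xi)=0$. Then \eqref{eq:lift} gives $g_j(\xi)=0$, and $D_ig_j\in I$ gives $\nabla_zg_j(\xi)=0$. Differentiating \eqref{eq:lift} twice in $z$ yields $\varphi_{zz}=2\varphi_{zz}B\varphi_{zz}$ at $\xi$. Since $\varphi_{zz}(\xi)$ is psd and invertible, $B(\xi)$ is positive definite.

In particular $B(0)\succ0$, so $B$ has an $LDL^T$ factorization over $\mathcal O$. After including its denominators in $\omega$, we obtain $s^TBs=\sum_ib_it_i^2$ in $\mathcal O_\omega$, with $t_i(0)=0$ and $b_i>0$ on the real set $\{\varphi=0,\ \omega\ne0\}$. The Positivstellensatz~\cite[Thm.~4.4.2]{BCR}, with $1/\omega$ as an additional variable, gives sums of squares $\sigma_i,\sigma_i'$ and elements $c_i$ in $\mathcal O_\omega$ such that
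\[
\sigma_ib_i=1+\sigma_i'+c_i\varphi.
\]
Evaluating at $0$ shows that $\sigma_i(0)>0$. With $\sigma=\prod_i\sigma_i$ and $\tau_i=\prod_{l\ne i}\sigma_l$, equation \eqref{eq:lift} becomes
\[
\Big(\sigma-\sum_i\tau_ic_it_i^2\Big)\varphi=\sigma\sum_jg_j^2+\sum_i\tau_i(1+\sigma_i')t_i^2 .
\]
The right side is a sum of squares, and the first factor on the left is positive at $0$. Multiplying by a large even power of $\omega$ gives a polynomial $\mu$ with $\mu(0)>0$ and $\mu\varphi$ sos. It is psd because $\varphi>0$ on a dense set.
\end{proof}

\section{Characterization of the gap that multipliers can close}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:polys}
The following are equivalent.

\textbf{(a)} $n\le2$, or $d=2$, or $(n,d)=(3,4)$.

\textbf{(b)} For every $p\in\tC_{n,d}$ there is an $r$ such that $(1+|x|^2)^r|y|^{2r}h_p(x,y)$ is sos.

\textbf{(c)} Every $p\in\tC_{n,d}$ has a positive multiplier.

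\textbf{(d)} $\tC_{n,d}$ is a countable union of spectrahedral shadows.

\textbf{(e)} Countably many spectrahedral shadows contained in $\tC_{n,d}$ cover its strictly convex members.
\end{theorem}

Homogenization does not preserve convexity, so forms require their own statement.

\begin{theorem}\label{thm:forms}
Every form in $C_{n,d}$ has a positive multiplier if and only if $n\le3$, or $d=2$, or $(n,d)=(4,4)$. If $n\le3$ or $d=2$, a power of $|x|^2$ is such a multiplier. If $(n,d)$ is in none of the three cases, then no countable family of spectrahedral shadows contained in $C_{n,d}$ covers the strictly convex forms.
\end{theorem}

\begin{remark}{\bf A second coincidence with nonnegativity.}
The list in Theorem~\ref{thm:AP} is Hilbert's. The list in Theorem~\ref{thm:polys} is exactly the list of cases in which nonnegative polynomials have no bad points~\cite{Ben}. That classification does not apply directly to $h_p$, which has $2n$ variables. For a quaternary quartic form, for instance, $h_p$ is locally a quartic in six variables, and general psd quartics in six variables can have bad points.
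\end{remark}

\begin{remark}{\bf Why the minimal cases need new examples.}
Straus's method of producing bad points is to view a non-sos form near the origin. Its convex analogue is $x_0^d+g$, where $g$ is a convex form that is not sos-convex. We use this for $d\ge8$. But let $g$ be a ternary sextic or a quaternary quartic with positive definite Hessian. For each $y\ne0$, Hilbert's theorem puts $h_g(\cdot,y)$ in the interior of the sos cone. This form then has a positive definite Gram matrix, which locally can be chosen analytic in $y$, and no formally bad point arises.
\end{remark}

\subsection{Proofs of Theorems~\ref{thm:polys} and~\ref{thm:forms}: cases where multipliers exist}\label{sub:yes}

In the cases of Theorem~\ref{thm:AP} the multiplier $1$ suffices. Three further cases come from Corollary~\ref{cor:matrix}.

\begin{theorem}\label{thm:easy}
There is an $r$, depending on $p$, such that

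\textbf{(i)} $|x|^{2r}h_p$ is sos, if $p\in C_{3,d}$;

\textbf{(ii)} $(1+|x|^2)^rh_p$ is sos, if $p\in\tC_{2,d}$;

\textbf{(iii)} $|y|^{2r}h_p$ is sos, if $p\in\tC_{3,4}$.
\end{theorem}

\begin{proof}
For (i), apply Corollary~\ref{cor:matrix} to $H_p$. For (ii), homogenize the entries of $H_p$ to degree $d-2$, apply the corollary, and set the new variable equal to $1$. For (iii), exchange the roles of $x$ and $y$, as~\cite{AP} does for bivariate quartics. We have $h_p(x,y)=(1,x^T)M(y)(1,x^T)^T$, where $M$ is a psd $4\times4$ matrix of ternary quadratic forms in $y$. Apply the corollary to $M$.
\end{proof}

For quaternary quartic forms both $x$ and $y$ have four coordinates, and Corollary~\ref{cor:matrix} is not available. We show instead that a very degenerate zero of the Hessian form forces sos-convexity.

\begin{lemma}\label{lem:split}
A convex quartic form $f=f_1(x_0,x_1,v)+f_2(x_2,v)$ is sos-convex.
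\end{lemma}

\begin{proof}
Let $v'$ be the coordinate of $y$ that corresponds to $v$. On $v=v'=1$, the polynomials $k_{f_1}$ and $k_{f_2}$ depend on disjoint variables and have a nonnegative sum. So the infimum $c$ of $k_{f_2}$ on this set is finite, and $k_{f_1}\ge-c$ there. Since $k_{v^4}=v^2v'^2$, homogeneity and continuity show that $f_1+cv^4$ and $f_2-cv^4$ are convex. Both are sos-convex by Theorem~\ref{thm:AP}.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $f\in C_{4,4}$ not be sos-convex, and let $k_f(u,w)=0$ with $u,w\neq0$. There are linear forms $\ell,\ell'$ with $\ell(u)=\ell'(w)=1$ such that the restriction of $k_f$ to the six-dimensional affine space $\{\ell(x)=\ell'(y)=1\}$ has a Hessian of rank at least $4$ at $(u,w)$.
\end{lemma}

\begin{proof}
A form in $C_{4,4}$ with a nontrivial zero is sos-convex~\cite[Cor.~3.8]{ABP}, so $f$ is positive definite. Write $T=T_f$. The gradient of $k_f$ vanishes at every zero, so
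\begin{equation}\label{eq:grad}
T(u,u,w,\cdot)=T(u,w,w,\cdot)=0.
\end{equation}
Let $\ell=T(u,u,u,\cdot)/f(u)$ and $\ell'=T(w,w,w,\cdot)/f(w)$. Then $\ell(w)=\ell'(u)=0$, so the plane $E=\ker\ell\cap\ker\ell'$ is a complement of the span of $u$ and $w$. Put $x=u+\sigma w+a$ and $y=w+\tau u+b$ with $a,b\in E$. The quadratic part of $k_f$ in $(\sigma,\tau,a,b)$ is
\[
f(w)\sigma^2+f(u)\tau^2+Q(a,b),\qquad Q(a,b)=T(w,w,a,a)+4T(u,w,a,b)+T(u,u,b,b).
\]
Suppose for a contradiction that the psd form $Q$ has rank at most one. Then $Q=(\alpha(a)+\beta(b))^2$ for linear forms $\alpha,\beta$ on $E$. The bilinear form $\alpha(a)\beta(b)=2T(u,w,a,b)$ is symmetric, so $\alpha$ and $\beta$ are linearly dependent. Choose $z\in E\setminus\{0\}$ with $\alpha(z)=\beta(z)=0$. The linear forms
\[
T(u,u,z,\cdot),\qquad T(w,w,z,\cdot),\qquad T(u,w,z,\cdot)
\]
vanish on $E$ by this choice. They vanish at $u$ and $w$ by \eqref{eq:grad} and the definition of $E$, so they are zero. In particular $(u,z)$ and $(w,z)$ are zeros of $k_f$, and as in \eqref{eq:grad} we get $T(u,z,z,\cdot)=T(w,z,z,\cdot)=0$.

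Choose $e\in E\setminus\{0\}$ with $T(z,z,z,e)=0$. Since $f(z)>0$, the vectors $u,w,z,e$ form a basis. In the corresponding coordinates $(x_0,x_1,x_2,v)$, the relations above say that
\[
f=\sum_{i=0}^2c_ix_i^4+6v^2q(x_0,x_1,x_2,v)
\]
for a quadratic form $q$. By \eqref{eq:product},
\[
k_f=\sum_{i=0}^2c_ix_i^2y_i^2+v'^2q(x)+v^2q(y)+4vv'q(x,y).
\]
Scale $(v,v')$ by $\varepsilon$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives
\begin{equation}\label{eq:second}
v'^2q(x)+v^2q(y)+4vv'q(x,y)\ge0
\end{equation}
for all real $v,v'$ and all $x,y$ in the span of $u,w,z$ with $x_iy_i=0$ for $i=0,1,2$. Taking $y=0$ shows that the matrix $(q_{ij})_{0\le i,j\le2}$ of $q$ on this span is psd. With $\alpha_0=\alpha(e)$ and $\beta_0=\beta(e)$, we have
\[
q_{00}=\beta_0^2,\qquad q_{11}=\alpha_0^2,\qquad q_{01}=\tfrac12\alpha_0\beta_0.
\]

If $\alpha_0\beta_0=0$, this psd matrix has a zero row. If $\alpha_0\beta_0\neq0$, put $(v,v')=(\beta_0,-\alpha_0)$ and $(x,y)=(u+\lambda z,w)$ in \eqref{eq:second}. We obtain
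\[
2\lambda\alpha_0(\alpha_0q_{02}-2\beta_0q_{12})+\lambda^2\alpha_0^2q_{22}\ge0\qquad\text{for all }\lambda,
\]
so $\alpha_0q_{02}=2\beta_0q_{12}$. The choice $(x,y)=(u,w+\lambda z)$ gives $\beta_0q_{12}=2\alpha_0q_{02}$ in the same way. Hence $q_{02}=q_{12}=0$.

In both cases, one of $x_0,x_1,x_2$ shares no monomial of $f$ with the other two. Lemma~\ref{lem:split} then shows that $f$ is sos-convex, a contradiction.
\end{proof}

\begin{theorem}\label{thm:44}
Every $f\in C_{4,4}$ has a positive multiplier.
\end{theorem}

\begin{proof}
We may assume that $f$ is not sos-convex. We claim that for all unit vectors $u,w$ there is a psd polynomial $\mu$ with $\mu(u,w)>0$ and $\mu h_f$ sos. If $h_f(u,w)>0$, take $\mu=h_f$. Otherwise Lemma~\ref{lem:rank} and Theorem~\ref{thm:corank}, with $N=6$, give such a polynomial $\mu_0$ on the affine space $\{\ell(x)=\ell'(y)=1\}$. Then, for large $j$, we can take
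\[
\mu(x,y)=\ell(x)^{2j}\ell'(y)^{2j}\mu_0\big(x/\ell(x),\,y/\ell'(y)\big).
\]
Each of these polynomials $\mu$ is homogeneous in $x$ and in $y$. By compactness of the product of the unit spheres, a finite sum of them is positive whenever $x\ne0$ and $y\neq0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:polys} and~\ref{thm:forms}: cases where no hierarchy suffices}\label{sub:no}

By Theorem~\ref{thm:obstruction}, it is enough to find a strictly convex example with a suitable formally bad point in each remaining case. We begin with the minimal cases. The first variable of each form below is $x_0$. We write $e_0$ and $e_1$ for the unit vectors of $x_0$ and of the variable that follows it.

\subsubsection{Minimal convex polynomials and forms with a formally bad point}

Each of the two constructions starts from a psd quaternary quartic that is not sos. This quartic is then made to appear as the lowest-degree form in Lemma~\ref{lem:test}.

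For the sextic, let $a=(v,w)$ and $\Psi(a)=v^2w^4/|a|^2$, with $\Psi(0)=0$. The minimum of $|a|^2b^2+2vw^2b$ over $b\in\R$ is $-\Psi(a)$.

\begin{lemma}\label{lem:m}
There is a ternary quartic form
\[
m(t,a)=m_0t^4+t^2m_2(a)+t\,m_3(a)+m_4(a)
\]
such that $m_2$ is positive definite, $m(t,a)>\Psi(a)$ for $(t,a)\ne0$, and the quaternary quartic $m+2vw^2b+|a|^2b^2$ is not sos.
\end{lemma}

\begin{proof}
Put $e=tv-w^2$ and
\[
p_K=w^4-t^2w^2-2t^2e+K(e^2+t^4).
\]
The form $e^2+t^4$ vanishes only on the line $t=w=0$. For $v=1$ and small $t,w$ we have $w^2=t-e$, and
\[
p_0-\Psi=\frac{w^6}{1+w^2}-t^2w^2-2t^2e=(t-e)(e^2-2te)-2t^2e+O\big((t-e)^4\big)=O(e^2+t^4).
\]
By homogeneity and compactness, $(p_0-\Psi)/(e^2+t^4)$ is bounded. Fix $K\ge2$ with $p_K\ge\Psi$.

Suppose that
\[
P:=p_K+2vw^2b+|a|^2b^2=(bv+w^2)^2+(b^2-t^2)w^2-2t^2e+K(e^2+t^4)
\]
is a sum of squares of quadratic forms $q_j$. As a polynomial in $b$, $P$ has leading term $(v^2+w^2)b^2$, so no $q_j$ contains $b^2$ or $bt$. On the curve $(t,v,w,b)=(w^2,1,w,-w^2)$ we have $P=Kw^8$, so each $q_j$ is $O(w^4)$ there. Comparing the coefficients of $1,w,w^2,w^3$ gives
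\[
q_j=\alpha_j(tv-w^2)+\beta_j(bv+w^2)+\gamma_j(t+b)w+\delta_jt^2.
\]
The coefficients of $b^2w^2$ and $btw^2$ in $\sum_jq_j^2$ are then $\sum_j\gamma_j^2$ and $2\sum_j\gamma_j^2$. In $P$ they are $1$ and $0$. Hence $P$ is not sos.

Finally, $p_K=Kt^4-2t^3v+t^2(w^2+Kv^2)+\cdots$. Replacing $t$ by $t+v/(2K)$ removes the $t^3$ term and turns the coefficient of $t^2$ into the positive definite form $w^2+(K-\frac3{2K})v^2$. Adding a small positive multiple of $t^4+|a|^4$ produces $m$.
\end{proof}

\begin{theorem}\label{thm:sextic}
There is a positive definite form $f\in C_{4,6}$ for which $(e_0,e_1)$ is formally bad. The polynomial $f(1,\cdot)\in\tC_{3,6}$ has a positive definite top-degree form and the formally bad point $(0,e_1)$.
\end{theorem}

\begin{proof}
Take $m$ from Lemma~\ref{lem:m}, and let
\[
\hat m=\tfrac1{30}m_0t^6+\tfrac1{12}t^4m_2+\tfrac16t^3m_3+\tfrac12t^2m_4,\qquad
g=v^4+\tfrac12v^2w^2+\tfrac1{12}w^4,\qquad \phi=\tfrac13vw^3.
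\]
Thus $\hat m_{tt}=m$, $g_{ww}=|a|^2$, and $\phi_w=vw^2$. For constants $N$ and $\gamma$ to be chosen, define
\begin{equation}\label{eq:sextic}
f(x_0,t,a)=Nx_0^6+x_0^4v^2+x_0^2g(a)+x_0t\,\phi(a)+\hat m(t,a)+\gamma|a|^6 .
\end{equation}
Integrating twice and adding a large form in the other variables is a device from~\cite{AP}. The terms containing $x_0$ are what make the example work in degree six. Write $y=(y_0,t',a')$, $a'=(v',w')$, and $u=(t,a)$.

\emph{The bad point.} For $x=(1,t,v,w)$ and $y=(0,1,0,b)$,
\[
h_f=m+2vw^2b+|a|^2b^2+(\text{terms of degree at least }5).
\]
Since $x_0=1$ and $y_0=0$, Lemma~\ref{lem:test} applies both to $f$ and to $f(1,\cdot)$.

\emph{The main terms of $h_f$.} Put $\beta=x_0w'$ and
\begin{align*}
M={}&mt'^2+(2\phi\,t'y_0+2gy_0^2)+(2vw^2t'\beta+|a|^2\beta^2)\\
&+30Nx_0^4y_0^2+2x_0^4v'^2+\tfrac16t^4m_2(a')+6\gamma|a|^4|a'|^2,\\
Z={}&(x_0^4+|a|^4)y_0^2+|u|^4t'^2+x_0^4v'^2+|a|^2\beta^2+(t^4+\gamma|a|^4)|a'|^2.
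\end{align*}
Since $18g\ge w^2|a|^2$, we have $\phi^2/(2g)\le\Psi$. For small $\eta>0$, the function $m-\Psi/(1-\eta)$ is positive for $u\ne0$. Completing squares with a fraction $1-\eta$ of $2gy_0^2$, or of $|a|^2\beta^2$, we find $\delta\in(0,1]$ such that
\begin{align}
mt'^2+2\phi\,t'y_0+2gy_0^2&\ge\delta(|u|^4t'^2+|a|^4y_0^2),\label{eq:F1}\\
mt'^2+2vw^2t'\beta+|a|^2\beta^2&\ge\delta(|u|^4t'^2+|a|^2\beta^2).\label{eq:F2}
\end{align}
Fix $N=1/\delta$ and let $\gamma\ge1/\delta$. If $|x_0|\ge|a|$, use \eqref{eq:F2} together with
\[
|2\phi\,t'y_0|\le\tfrac\delta2|u|^4t'^2+\tfrac2\delta x_0^4y_0^2.
\]
If $|x_0|\le|a|$, use \eqref{eq:F1} together with
\[
|2vw^2t'\beta|\le\tfrac\delta2|u|^4t'^2+\tfrac2\delta|a|^4|a'|^2 .
\]
In both cases $M\ge cZ$, with $c>0$ independent of $\gamma$.

\emph{The other terms.} From here on, implied constants do not depend on $\gamma$. The difference $h_f-M$ consists of the nonnegative terms $12x_0^2v^2y_0^2$ and $24\gamma|a|^2\langle a,a'\rangle^2$, and of
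\begin{align*}
\mathcal R={}&16x_0^3vy_0v'+4x_0y_0\langle\nabla g,a'\rangle+x_0^2v'(g_{vv}v'+2g_{vw}w')+2x_0t'\phi_vv'\\
&+2ty_0\langle\nabla\phi,a'\rangle+x_0t\,h_\phi(a,a')+2t'\langle\nabla_a\hat m_t,a'\rangle
+\big(\tfrac16t^3h_{m_3}(a,a')+\tfrac12t^2h_{m_4}(a,a')\big).
\end{align*}
Because $m$ has no $t^3$ term, $\nabla_a\hat m_t=O(|u|^3|a|)$. The last bracket is $O(|u|^3|a||a'|^2)$. It follows that each of the eight summands of $\mathcal R$ is $O(XY)$, where
\[
X=(x_0^2+|a|^2)|y_0|+|u|^2(|t'|+|a'|)+|x_0||a||a'|,\qquad Y=|x_0||a||v'|+|u||a||a'|.
\]
We have $X^2=O(Z)$. The inequality $2\sqrt\gamma\,\zeta^2|a|^2\le\zeta^4+\gamma|a|^4$, used with $\zeta=x_0$, $t$, and $|a|$, gives $Y^2=O(\gamma^{-1/2}Z)$. Thus $\mathcal R=O(\gamma^{-1/4}Z)$, and $h_f\ge\frac c2Z$ for large $\gamma$.

So $f$ is convex. Since $Z>0$ when $y=x\ne0$, the form $f(x)=\frac1{30}h_f(x,x)$ is positive definite. So is $f(0,\cdot)$, the top-degree form of $f(1,\cdot)$.
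\end{proof}

For the quartic we add two forms. The first has a Hessian form that is positive on a certain hypersurface, but is not sos there. The second has a Hessian form that is positive off this hypersurface, and it does not disturb the non-sos part.

For $\rho>1$, let $R=\operatorname{diag}(\rho,1/\rho)$. For $s,s'\in\R^2$, define
\[
A=\langle Rs,Rs'\rangle,\qquad B=\langle s,s'\rangle,\qquad D=\det(s',Rs)\det(s,Rs').
\]
Expanding gives
\begin{equation}\label{eq:D}
D=(\rho-1/\rho)^2s_1s_2s_1's_2'-\det(s,s')^2 .
\end{equation}
On the set of pairs of unit vectors with $D>0$, we therefore have $D\to0$ and $|A|\to1$ uniformly as $\rho\to1$. Fix $\rho>1$ so that
\begin{equation}\label{eq:rho}
|A|-\tfrac16D\ge\tfrac78\qquad\text{whenever }|s|=|s'|=1\text{ and }D>0.
\end{equation}

\begin{lemma}\label{lem:G}
There is a ternary quartic form $G(t,s)$ with the following properties.

\textbf{(i)} $k_G((t,s),(t',s'))>0$ whenever $(t,s)\neq0$, $(t',s')\ne0$, and $D=0$.

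\textbf{(ii)} The quaternary quartic $k_G((t,s),(t',Rs))$ is not sos.
\end{lemma}

\begin{proof}
The vectors $s^-=(1,1)$ and $Rs^-$ are independent. Define a positive definite quadratic form $q$ by $q(s^-)=q(Rs^-)=1$ and $q(s^-,Rs^-)=-\frac34$. The function
\[
\theta(s)=\frac{q(s,Rs)}{\sqrt{q(s)q(Rs)}}
\]
equals $1$ at $s^+=(1,0)$ and $-\frac34$ at $s^-$. It therefore has a zero $s^0\ne0$. Let $\ell$ be a nonzero linear form with $\ell(s^0)=0$, and put
\[
P=t^2t'^2+t^2q(Rs)+t'^2q(s)+4tt'q(s,Rs)+K\ell(s)^4.
\]
Where $|\theta(s)|\le\frac12$, the three middle terms have a nonnegative sum. On the rest of the circle $|s|=1$, the function $\ell^4$ is bounded away from zero, and $t^2t'^2+4tt'q(s,Rs)\ge-4q(s,Rs)^2$. Hence we can fix $K>0$ such that $P$ is psd.

Suppose that $P$ is sos. It has degree two in each of $t$ and $t'$, so
\[
P=\sum_j\big(c_jtt'+t\alpha_j(s)+t'\beta_j(s)+\nu_j(s)\big)^2
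\]
with $\alpha_j,\beta_j$ linear and $\nu_j$ quadratic. From $\sum_j\nu_j^2=K\ell^4$, each $\nu_j$ is a multiple of $\ell^2$. Write $\sum_jc_j\nu_j=\lambda\ell^2$. The coefficients of $t^2$, $t'^2$, and $tt'$ give
\[
\sum_j\alpha_j^2=q(Rs),\qquad\sum_j\beta_j^2=q(s),\qquad\sum_j\alpha_j\beta_j=2q(s,Rs)-\lambda\ell^2.
\]
By Cauchy--Schwarz, $|2q(s,Rs)-\lambda\ell(s)^2|\le\sqrt{q(s)q(Rs)}$. At $s^+$ this forces $\lambda>0$, and at $s^-$ it forces $\lambda<0$. So $P$ is not sos. Fix $\varepsilon>0$ such that $P+\varepsilon|s|^4$ is still not sos.

The linear map $g\mapsto k_g(s,Rs)$ on binary quartics multiplies each monomial by a positive number. Hence there is a $g$ with $k_g(s,Rs)=K\ell^4+\varepsilon|s|^4$. Let $G=t^4+6t^2q(s)+g(s)$. By \eqref{eq:product},
\begin{equation}\label{eq:kG}
k_G((t,s),(t',Rs))=P+\varepsilon|s|^4,
\end{equation}
which proves (ii).

For (i), recall that $k_G$ is symmetric in its two arguments. If $s=0$, then $k_G=t^2(t'^2+q(s'))>0$, and the case $s'=0$ is the same. Otherwise $D=0$ means that $s'$ is parallel to $Rs$ or that $s$ is parallel to $Rs'$. By symmetry and scaling we may assume $s'=Rs$, and then \eqref{eq:kG} is positive.
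\end{proof}

\begin{theorem}\label{thm:quartic}
There is a positive definite form in $C_{5,4}$ for which $(e_0,e_1)$ is formally bad. There is also a quartic in $\tC_{4,4}$ with a positive definite top-degree form and the formally bad point $(0,e_1)$.
\end{theorem}

\begin{proof}
We treat both claims together, using a parameter $\kappa$. For the form, let $\kappa=\frac34$. For the polynomial, let $\kappa=0$ and consider only vectors $y$ with $y_0=0$. Put $\gamma=(2\kappa+3)/(4+\rho^2+\rho^{-2})$, so that $0<\gamma<\frac34$, and define
\begin{align*}
g_\kappa(s)&=(\kappa+\tfrac32\rho^4)s_1^4+6\gamma s_1^2s_2^2+(\kappa+\tfrac32\rho^{-4})s_2^4,\\
F(x_0,x_1,s)&=3x_0^4+\tfrac32x_1^4+6\big(x_0^2|s|^2-x_0x_1\langle s,Rs\rangle+x_1^2|Rs|^2\big)+g_\kappa(s).
\end{align*}
Equations \eqref{eq:product} and \eqref{eq:D} give $k_{g_\kappa}=\kappa B^2+\frac32A^2-\gamma D$. Let $y=(y_0,y_1,s')$ and
\[
U=x_0s'-y_1Rs,\qquad V=y_0s-x_1Rs'.
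\]
By \eqref{eq:product}, the term of $F$ with the factor $6$ contributes $|U|^2+\langle U,V\rangle+|V|^2+3x_0y_0B+3x_1y_1A$ to $k_F$. Therefore
\begin{equation}\label{eq:kF}
k_F=|U|^2+\langle U,V\rangle+|V|^2+\tfrac32(x_1y_1+A)^2+\big[3x_0^2y_0^2+3x_0y_0B+\kappa B^2\big]-\gamma D.
\end{equation}
The square bracket equals $3(x_0y_0+\frac12B)^2$ if $\kappa=\frac34$, and it is zero if $\kappa=y_0=0$.

We claim that $k_F\ge c|D|$, where $c=\min\{\gamma,\frac18\}$. This is clear if $D\le0$. If $D>0$, scale $x$ and $y$ so that $|s|=|s'|=1$. Since $\det(s',U)\det(s,V)=x_1y_1D$, we have
\[
|U|^2+\langle U,V\rangle+|V|^2\ge|U||V|\ge|x_1y_1|D.
\]
With $\zeta=|x_1y_1+A|$, equations \eqref{eq:kF} and \eqref{eq:rho} give
\[
k_F\ge(|A|-\zeta)D+\tfrac32\zeta^2-\gamma D\ge\big(|A|-\tfrac16D-\gamma\big)D\ge\tfrac18D,
\]
which proves the claim.

Take $G$ from Lemma~\ref{lem:G}. By property (i) and compactness, there is an $N>0$ such that $Nc|D|+k_G>0$ for all nonzero $(t,s)$ and $(t',s')$. Define
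\[
f(x_0,x_1,t,s)=NF(x_0,x_1,s)+G(t,s).
\]
Then $k_f\ge Nc|D|+k_G\geq0$. So $f$ is convex when $\kappa=\frac34$, and $f(1,\cdot)$ is convex when $\kappa=0$. Taking $y=x$, with $x_0=0$ in the second case, gives $f(x)>0$ for $(t,s)\ne0$. For $(t,s)=0$ we have $f=N(3x_0^4+\frac32x_1^4)$. This proves the two claims of positive definiteness.

Finally, set $s'=Rs$, so that $A$ and $B$ become quadratic forms in $s$, and substitute
\[
x=(1,\,-A,\,t,\,s),\qquad y=(-\tfrac23\kappa B,\,1,\,t',\,Rs).
\]
Every term of \eqref{eq:kF} vanishes except $|V|^2$, which has degree six in $s$. The lowest-degree form of $k_f$ in $(t,t',s)$ is thus the non-sos form of Lemma~\ref{lem:G}(ii). By Lemma~\ref{lem:test}, $(e_0,e_1)$ is formally bad. When $\kappa=0$ the substitution has $x_0=1$ and $y_0=0$, so it applies to $f(1,\cdot)$.
\end{proof}

\subsubsection{Examples in all higher degrees and dimensions}

For every even $d\ge8$, Ahmadi and Parrilo~\cite[Sec.~5.2.2]{AP} construct a ternary form $g(x_1,x_2,x_3)$ of degree $d$, with positive definite Hessian, such that $\partial^2g/\partial x_1^2$ is not sos. The form $f=x_0^d+g$ is convex and positive definite, and
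\[
h_f\big((1,x_1,x_2,x_3),e_1\big)=\partial^2g/\partial x_1^2 .
\]
By Lemma~\ref{lem:test}, the point $(e_0,e_1)$ is formally bad for $f\in C_{4,d}$, and $(0,e_1)$ is formally bad for $f(1,\cdot)\in\tC_{3,d}$.

Adding the $d$-th power of a new variable preserves convexity and positive definiteness of the top-degree form. It also preserves a formally bad point, as one sees by setting the new coordinates of $x$ and $y$ to zero. Together with Theorems~\ref{thm:sextic} and~\ref{thm:quartic}, this gives strictly convex examples satisfying the hypotheses of Theorem~\ref{thm:obstruction}
\begin{itemize}
\item in $\tC_{n,d}$, for $n\ge3$, $d\ge6$ and for $n\ge4$, $d=4$;
\item in $C_{n,d}$, for $n\ge4$, $d\ge6$ and for $n\ge5$, $d=4$.
\end{itemize}
These are exactly the pairs outside the lists of Theorems~\ref{thm:polys} and~\ref{thm:forms}.

\begin{proof}[Proof of Theorems~\ref{thm:polys} and~\ref{thm:forms}]
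In Theorem~\ref{thm:polys}, (a) implies (b) by Theorems~\ref{thm:AP} and~\ref{thm:easy}. Statement (b) implies (c) and (d), and (d) implies (e). If (a) fails, the examples above and Theorem~\ref{thm:obstruction} show that (c) and (e) fail, since invertible affine maps preserve strict convexity.

The positive statements of Theorem~\ref{thm:forms} follow from Theorems~\ref{thm:AP}, \ref{thm:easy}(i), and~\ref{thm:44}. The negative statements follow from the examples above and Theorem~\ref{thm:obstruction}.
\end{proof}

\section{Concluding remarks and an open problem}\label{sec:end}

In each degree $d\ge4$, positive multipliers extend the range in which sums of squares certify convexity by exactly one variable. This holds for polynomials and for forms, and it is also what happens for nonnegativity. The parallel observed in~\cite{AP} therefore persists at a second level, and we do not know a single argument that explains it.

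One question remains. The multiplier in Theorem~\ref{thm:44} depends on the form, and we have not shown that it can be taken from a fixed sequence. \emph{Is $C_{4,4}$ a countable union of spectrahedral shadows? In particular, for $f\in C_{4,4}$, is $|x|^{2r}|y|^{2r}h_f$ sos for some $r$?} Theorems~\ref{thm:polys} and~\ref{thm:forms} settle the first question for every other cone $C_{n,d}$ and for every $\tC_{n,d}$. Our argument only examines real zeros of $h_f$, whereas a fixed multiplier must also cope with possible nonreal bad points of the kind found in~\cite{Ben}.

\begin{thebibliography}{99}

\bibitem{ABP}
A.~A. Ahmadi, G.~Blekherman, and P.~A. Parrilo.
Convex ternary quartics are SOS-convex.
arXiv:2404.14440, 2024.

\bibitem{AdKH}
A.~A. Ahmadi, E.~de~Klerk, and G.~Hall.
Polynomial norms.
{\em SIAM J. Optim.}, 29(1):399--422, 2019.

\bibitem{AP}
A.~A. Ahmadi and P.~A. Parrilo.
A complete characterization of the gap between convexity and sos-convexity.
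{\em SIAM J. Optim.}, 23(2):811--833, 2013. arXiv:1111.4587.

\bibitem{Ben}
O.~Benoist.
On the bad points of positive semidefinite polynomials.
arXiv:2103.16134, 2021.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy.
{\em Real Algebraic Geometry}.
Springer, 1998.

\bibitem{DKMV}
M.~A. Dritschel, I.~Klep, S.~McCullough, and J.~Vol\v{c}i\v{c}.
Addendum to ``Factoring non-negative operator valued trigonometric polynomials in two variables''.
arXiv:2608.23073, 2026.

\bibitem{Faw}
H.~Fawzi.
The set of separable states has no finite semidefinite representation except in dimension $3\times2$.
{\em Comm. Math. Phys.}, 386:1319--1335, 2021.

\bibitem{GPT}
J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas.
Lifts of convex sets and cone factorizations.
{\em Math. Oper. Res.}, 38(2):248--264, 2013.

\bibitem{Hil}
D.~Hilbert.
\"Uber die Darstellung definiter Formen als Summe von Formenquadraten.
{\em Math. Ann.}, 32:342--350, 1888.

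\bibitem{Rez}
B.~Reznick.
Uniform denominators in Hilbert's seventeenth problem.
{\em Math. Z.}, 220(1):75--97, 1995.

\bibitem{Sch01}
C.~Scheiderer.
On sums of squares in local rings.
{\em J. Reine Angew. Math.}, 540:205--227, 2001.

\bibitem{Sch06}
C.~Scheiderer.
Sums of squares on real algebraic surfaces.
{\em Manuscripta Math.}, 119:395--410, 2006.

\bibitem{Sch18}
C.~Scheiderer.
Spectrahedral shadows.
{\em SIAM J. Appl. Algebra Geom.}, 2(1):26--44, 2018.

\end{thebibliography}

\end{document}
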